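# Multivariate Monotone Inclusions without Kuhn–Tucker Points: A Compactness Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle splitting methods of Bùi and Combettes solve a system of coupled monotone inclusions when it has a Kuhn–Tucker point. A solvable system need not have one. We determine when solvability alone is enough for some algorithm. The Hilbert spaces are separable, the linear operators are fixed and known, and an algorithm is any Borel, possibly randomized, procedure that accesses the monotone operators through resolvents and evaluations. The answer depends only on the linear operator $\Lambda$ through which several variables enter the same set-valued terms. If $\Lambda$ is compact, a deterministic (but impractical) algorithm converges strongly on every solvable system. If it is not, then for every algorithm there is a solvable system on which weak convergence to a solution has probability zero. We also estimate the worst-case number of operator activations needed to reach a primal-dual residual $\varepsilon$, given bounds on the Lipschitz constants and on a solution with its auxiliary variables. This number is polynomially bounded in $1/\varepsilon$ if and only if $\Lambda$ has finite rank. Its logarithm is of order $\varepsilon^{-2/\alpha}$ when the singular values of $\Lambda$ are of order $j^{-\alpha}$.

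**MSC.** 47H05, 49M27, 65K05, 90C60, 03E15.

## 1. Introduction

Primal-dual splitting methods solve a composite monotone inclusion by searching for a solution together with a multiplier. This strategy was carried from single inclusions [5] to systems [1, 7], and then to asynchronous block-iterative methods [9]. Bùi and Combettes [6] applied it to the following model, in which we absorb the constant vectors into the operators and take the spaces to be separable.

**Problem 1.1.** A *frame* consists of nonempty finite families $(\mathcal H_i)_{i\in I}$ and $(\mathcal G_k)_{k\in K}$ of separable real Hilbert spaces, bounded linear operators $L_{ki}\colon\mathcal H_i\to\mathcal G_k$, and a possibly empty set $K_0\subset K$. Set $\mathcal H=\bigoplus_{i\in I}\mathcal H_i$ and $L_k\colon\mathcal H\to\mathcal G_k\colon x\mapsto\sum_{i\in I}L_{ki}x_i$. An *instance* on this frame consists of operators $A_i$ on $\mathcal H_i$, $B_k$ and $D_k$ on $\mathcal G_k$, and $R_i\colon\mathcal H\to\mathcal H_i$ such that:

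- [a] Each of $A_i$, $B_k$, $D_k$ is given as the sum of a maximally monotone term and two single-valued terms, one cocoercive, the other monotone and Lipschitzian.
- [b] $R=(R_i)_{i\in I}$ is monotone and Lipschitzian.
- [c] For every $k\in K_0$, the parallel sum $B_k\square D_k$ is at most single-valued.

The task is to find a point in the set $\mathscr P$ of all $x\in\mathcal H$ such that
$$
(\forall i\in I)\quad 0\in A_ix_i+R_ix+\sum_{k\in K}L_{ki}^*\big((B_k\square D_k)(L_kx)\big).\tag{1.1}
$$
The *Kuhn–Tucker set* $\mathsf Z$ consists of the pairs $(x,(v_k)_{k\in K})$ such that
$$
(\forall i\in I)\;\;0\in A_ix_i+R_ix+\sum_{k\in K}L_{ki}^*v_k\quad\text{and}\quad(\forall k\in K)\;\;v_k\in(B_k\square D_k)(L_kx).\tag{1.2}
$$

The convergence results [6, Theorems 3.5 and 3.7] assume that the dual problem is solvable, which is equivalent to $\mathsf Z\neq\varnothing$. This is stronger than $\mathscr P\neq\varnothing$, because different rows of (1.1) may use different elements of $(B_k\square D_k)(L_kx)$. The gap was pointed out in [6, Remark 2.3(ii)], which notes that it had been overlooked in several papers, including [1, 9]. Four conditions that close it are listed in [6, Proposition 2.2(v)]. Later work [8, 10, 14] continues to target Kuhn–Tucker points or zeros of the saddle operator. Two questions remain.

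- Can some other method, perhaps operating in a still bigger space, solve (1.1) under the sole assumption that it has a solution?
- If so, at what cost?

We answer them for a broad class of methods.

**Definition 1.2.** An *activation* is the evaluation at one point of an operator $R_i$, of a single-valued term in Problem 1.1[a], or of $J_{\gamma M}$, where $\gamma>0$ and $M$ is a maximally monotone term in Problem 1.1[a]. An *algorithm* for a frame draws a seed $\omega$ uniformly from $[0,1]$. For every $n\in\mathbb N$, its $n$th output and its next activation are Borel functions of $\omega$ and of the results of the first $n$ activations. It is *deterministic* if it ignores $\omega$.

An algorithm thus knows the frame completely, and there is no restriction on its memory or on its computations between activations. The methods of [6] are of this type. Now set
$$
S=\{k\in K\smallsetminus K_0\mid L_{ki}\neq0\text{ for at least two }i\in I\}\quad\text{and}\quad\Lambda\colon x\mapsto(L_kx)_{k\in S}.\tag{1.3}
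$$
We call $\Lambda$ the *shared coupling*. For every frame, we prove the following.

① The implication $\mathscr P\neq\varnothing\Rightarrow\mathsf Z\neq\varnothing$ holds for all instances if and only if $\Lambda=0$ (Theorem 2.5).

② If $\Lambda$ is compact, a deterministic algorithm converges strongly to a point in $\mathscr P$ whenever $\mathscr P\neq\varnothing$ (Theorem 3.2).

③ If $\Lambda$ is not compact, then for every algorithm there is an instance with $\mathscr P\neq\varnothing$ on which weak convergence to a point in $\mathscr P$ has probability zero (Theorem 3.3). Iterated limits and Borel reformulations as a monotone inclusion do not help (Remark 3.4).

④ Let $N(\varepsilon)$ be the worst-case number of activations needed to reach residual $\varepsilon$ on normalized instances (Definition 4.1). If $\Lambda\neq0$ is compact and $\nu=\operatorname{card}(S\times I)$, then, for some constant $C$ and all small $\varepsilon$,
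$$
C^{-1}\varepsilon^3\,V(\Lambda,C\varepsilon)^{1/\nu}\leqslant1+N(\varepsilon)\leqslant C\varepsilon^{-2}\,V(\Lambda,\varepsilon/C)^{\nu}\tag{1.4}
$$
(Theorem 4.5). Here, for a compact operator $L$ with singular values $\sigma_1(L)\geqslant\sigma_2(L)\geqslant\cdots$,
$$
V(L,\delta)=\prod_{j\geqslant1}\max\Big\{1,\sqrt{\sigma_j(L)}/\delta\Big\}.\tag{1.5}
$$

Apart from [6], the closest work concerns games with shared constraints. There, the difference between (1.1) and (1.2) is that between generalized Nash equilibria and variational equilibria [11, 13]. In finite dimension, Nabetani, Tseng, and Fukushima [15] recover the former by sampling a family of variational inequalities parametrized by price differences, and Proposition 4.2 is in this spirit. Hardness results in the Turing model for min-max problems with coupled constraints appear in [3]. We are not aware of an earlier convergence theorem for (1.1) under solvability alone, nor of lower bounds for this task. The classical tools that we borrow are credited where they are used.

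In Section 2, we write (1.1) as a linear perturbation of a saddle form. Convergence is studied in Section 3 and complexity in Section 4. Section 5 presents applications, and Appendix A collects auxiliary facts.

**Notation.** We follow [2]. The resolvent of $M$ is $J_M=(\mathrm{Id}+M)^{-1}$. The normal cone operator of a closed convex set $C$ is $N_C$ and its projector is $\operatorname{proj}_C$. The parallel sum is $B\square D=(B^{-1}+D^{-1})^{-1}$, so that
$$
v\in(B\square D)u\quad\Leftrightarrow\quad(\exists\,y,z)\;\;y+z=u\ \text{ and }\ v\in By\cap Dz.\tag{1.6}
$$
In particular, $B\square N_{\{0\}}=B$. The closed ball with center $c$ and radius $\rho$ is $\mathbb B(c;\rho)$, and $\mathbb B_W$ is the closed unit ball of a space $W$. Statements in [6] are numbered as in the arXiv version.

## 2. The split saddle form of Problem 1.1

We give each row of (1.1) its own copy of every shared term.

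**Definition 2.1.** Set $m=\operatorname{card}I$ and $\widetilde K=(K\smallsetminus S)\cup(S\times I)$. For $j\in K\smallsetminus S$, set $k(j)=j$ and $\theta_j=1$. For $j=(k,i)\in S\times I$, set $k(j)=k$ and $\theta_j=1/m$. Let $\mathcal G=\bigoplus_{j\in\widetilde K}\mathcal G_{k(j)}$ and $\mathsf X=\mathcal H\oplus\mathcal G\oplus\mathcal G\oplus\mathcal G$. For $v\in\mathcal G$ and $i\in I$, write $v_k^{[i]}=v_k$ if $k\notin S$, and $v_k^{[i]}=mv_{(k,i)}$ if $k\in S$. The *split saddle operator* $\mathsf F\colon\mathsf X\to2^{\mathsf X}$ maps $(x,y,z,v)$ to the Cartesian product of the sets
$$
\begin{cases}
A_ix_i+R_ix+\sum_{k\in K}L_{ki}^*v_k^{[i]}&(i\in I)\\
\theta_jB_{k(j)}y_j-v_j&(j\in\widetilde K)\\
\theta_jD_{k(j)}z_j-v_j&(j\in\widetilde K)\\
\{y_j+z_j-L_{k(j)}x\}&(j\in\widetilde K).
\end{cases}\tag{2.1}
$$
Define $\Gamma\colon\mathcal H\to\mathcal G$ by $(\Gamma x)_j=0$ for $j\in K\smallsetminus S$ and $(\Gamma x)_{(k,i)}=L_kx-mL_{ki}x_i$. Finally, set $\mathsf T\colon\mathsf X\to\mathsf X\colon(x,y,z,v)\mapsto(\Gamma^*v,0,0,0)$.

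**Proposition 2.2.** *For every instance, the following hold:*

(i) *$\mathsf F+\mathsf T$ is maximally monotone.*

(ii) *$\mathscr P$ is the set of first components of the zeros of $\mathsf F$.*

(iii) *$\mathsf F=\mathsf M+\mathsf Q$, where $\mathsf M$ is maximally monotone and $\mathsf Q$ is Lipschitzian, with a constant depending only on the frame and on the Lipschitz constants of the single-valued data. The number of activations needed to evaluate $J_{\gamma\mathsf M}$ or $\mathsf Q$ depends only on the frame.*

(iv) *If $\Lambda$ is compact, so are $\Gamma$ and $\mathsf T$.*

*Proof.* (i): We have $(\Gamma^*v)_i=\sum_{k\in S}L_{ki}^*(\sum_{l\in I}v_{(k,l)}-mv_{(k,i)})$. Adding $\mathsf T$ therefore replaces the sum in the first line of (2.1) by $\sum_{j\in\widetilde K}L_{k(j)i}^*v_j$. The result is the saddle operator of [6, Definition 2.1] for the index set $\widetilde K$ and the operators $\theta_jB_{k(j)}$, $\theta_jD_{k(j)}$, $L_{k(j)i}$. Every such operator is maximally monotone [6, Proposition 2.2(i)].

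(ii): If $(x,y,z,v)\in\operatorname{zer}\mathsf F$, then (1.6) gives $v_k^{[i]}\in(B_k\square D_k)(L_kx)$ for all $i$ and $k$. Hence $x\in\mathscr P$.

Conversely, let $x\in\mathscr P$ and let $w_{ki}\in(B_k\square D_k)(L_kx)$ be the element used in row $i$. For $k\in S$, set $v_{(k,i)}=w_{ki}/m$. For $k\notin S$, either the vectors $(w_{ki})_{i\in I}$ coincide or at most one $L_{ki}$ is nonzero. In both cases one of these vectors, say $v_k$, satisfies $L_{ki}^*v_k=L_{ki}^*w_{ki}$ for all $i$. Now (1.6) supplies $y$ and $z$ such that $(x,y,z,v)\in\operatorname{zer}\mathsf F$.

(iii): Let $\mathsf M$ be the product of the maximally monotone terms of the operators $A_i$, $\theta_jB_{k(j)}$, $\theta_jD_{k(j)}$ and of the zero operator on $\mathcal G$. Let $\mathsf Q$ collect the other terms of (2.1).

(iv): Every block of $\Gamma$ is a multiple of a block of $\Lambda$. ∎

All of our counterexamples have the following form.

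**Definition 2.3.** Let $k\in S$ and take two indices in $I$, labeled $1$ and $2$, such that $L_{k1}\neq0$ and $L_{k2}\neq0$. Since $\mathcal G_k$ is not the union of two proper subspaces, we can fix a unit vector $e\notin\ker L_{k1}^*\cup\ker L_{k2}^*$. Fix $h_i\in\mathcal H_i$ such that $\langle L_{ki}h_i\mid e\rangle=1$ for $i\in\{1,2\}$, and set
$$
W_0=\{e,L_{k1}h_1,L_{k2}h_2\}^\perp .
$$
Let $B$ be a maximally monotone operator on $\mathcal G_k$ with $\operatorname{ran}B\subset\mathbb Re\oplus W_0$. The *test instance* of $B$ is given by
$$
A_1=0,\qquad A_2=N_{\mathbb Rh_2}-h_2/\|h_2\|^2,\qquad A_i=N_{\{0\}}\ \ (i\neq1,2),\qquad R=0,
$$
$$
B_k=B,\qquad B_l=0\ \ (l\neq k),\qquad D_l=N_{\{0\}}\ \ (l\in K).
$$
These $A_i$, $B_l$, $D_l$ are taken as the maximally monotone terms, and all single-valued terms are zero.

Condition [c] of Problem 1.1 holds because $k\notin K_0$. Note also that
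$$
(\forall b\in\mathbb Re\oplus W_0)(\forall i\in\{1,2\})\quad\langle h_i\mid L_{ki}^*b\rangle=\langle e\mid b\rangle.\tag{2.2}
$$

**Lemma 2.4.** *In a test instance, $\mathsf Z=\varnothing$. Moreover, $x\in\mathscr P$ if and only if $x_2\in\mathbb Rh_2$, $x_i=0$ for $i\neq1,2$, and there exist $b_1,b_2\in B(L_kx)$ such that $L_{k1}^*b_1=0$ and $\langle e\mid b_2\rangle=1$.*

*Proof.* The description of $\mathscr P$ follows from (1.1) and (2.2). A Kuhn–Tucker point would require $b_1=b_2$, whereas (2.2) gives $\langle e\mid b_1\rangle=0$. ∎

**Theorem 2.5.** *Every instance on a frame satisfies $\mathscr P\neq\varnothing\Rightarrow\mathsf Z\neq\varnothing$ if and only if $\Lambda=0$.*

*Proof.* By (1.3), $\Lambda=0$ if and only if $S=\varnothing$. If $S=\varnothing$, every zero $(x,y,z,v)$ of $\mathsf F$ satisfies $(x,v)\in\mathsf Z$, and Proposition 2.2(ii) applies. If $S\neq\varnothing$, the test instance of $N_{\{e\}^\perp}$ has $0\in\mathscr P$ (take $b_1=0$ and $b_2=e$) and $\mathsf Z=\varnothing$. ∎

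Each of the four conditions of [6, Proposition 2.2(v)] gives $\Lambda=0$ for a suitable $K_0$.

## 3. Convergence under solvability alone

### 3.1. Compact shared couplings

The half-spaces used in [6] are replaced here by nonconvex outer approximations. To single out one solution, we use a lexicographic search of a kind familiar in computable analysis; see, e.g., [4].

**Algorithm 3.1.** Let $(\mathsf c_n)_{n\in\mathbb N}$ be dense in $\mathsf X$. For $s=(s_0,\dots,s_l)\in\mathbb N^{l+1}$, set $U(s)=\bigcap_{j=0}^l\mathbb B(\mathsf c_{s_j};2^{-j})$. At stage $n=0,1,\dots$, set
$$
\begin{array}{l}
\mathsf p_n=J_{\mathsf M}\mathsf c_n,\qquad\mathsf p_n^*=\mathsf c_n-\mathsf p_n+\mathsf Q\mathsf p_n+\mathsf T\mathsf p_n,\\[1mm]
\Omega_n=\{\mathsf x\in\mathsf X\mid(\forall l\leqslant n)\ \langle\mathsf x-\mathsf p_l\mid\mathsf T\mathsf x-\mathsf p_l^*\rangle\geqslant0\}.
\end{array}\tag{3.1}
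$$
If $\Omega_n=\varnothing$, set $\mathsf x_n=0$. Otherwise, let $s^n$ be the lexicographically least $s\in\mathbb N^{n+1}$ such that $\Omega_n\cap U(s)\neq\varnothing$, and set $\mathsf x_n=\mathsf c_{s^n_n}$. Output the first component of $\mathsf x_n$ until the next stage is completed.

**Theorem 3.2.** *Suppose that $\Lambda$ is compact. Then Algorithm 3.1 is a deterministic algorithm in the sense of Definition 1.2. On every instance with $\mathscr P\neq\varnothing$, its outputs converge strongly to a point in $\mathscr P$.*

*Proof.* Since $\mathsf T$ is compact, $\langle\mathsf x-\mathsf p\mid\mathsf T\mathsf x-\mathsf p^*\rangle$ is sequentially continuous under weak convergence of $\mathsf x$ and strong convergence of $(\mathsf p,\mathsf p^*)$. Hence $\Omega_n$ is weakly sequentially closed. Moreover, $U(s)$ is weakly sequentially compact, so the data $(\mathsf p_l,\mathsf p_l^*)_{l\leqslant n}$ for which $\Omega_n\cap U(s)\neq\varnothing$ form a closed set. The outputs are therefore Borel functions of the data.

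The map that takes $\mathsf c_n$ to $(\mathsf p_n,\mathsf p_n^*)$ in (3.1) is continuous from $\mathsf X$ onto $\operatorname{gra}(\mathsf F+\mathsf T)$. These pairs are thus dense in that graph, and Proposition 2.2(i)–(ii) yields
$$
\bigcap_{n\in\mathbb N}\Omega_n=\{\mathsf x\mid\mathsf T\mathsf x\in(\mathsf F+\mathsf T)\mathsf x\}=\operatorname{zer}\mathsf F\neq\varnothing .
$$
As the sets $\Omega_n$ decrease, weak sequential compactness gives
$$
U(s)\cap\operatorname{zer}\mathsf F=\varnothing\quad\Rightarrow\quad U(s)\cap\Omega_n=\varnothing\ \text{ for all large }n.\tag{3.2}
$$
Define $\bar s_l$ recursively as the least integer such that $U(\bar s_0,\dots,\bar s_l)$ meets $\operatorname{zer}\mathsf F$. The closed sets $U(\bar s_0,\dots,\bar s_l)\cap\operatorname{zer}\mathsf F$ decrease and their diameters tend to $0$. Let $\overline{\mathsf x}$ be their common point.

We claim that, for every $l$, $s_l^n=\bar s_l$ for all large $n$. Assume this for the indices below $l$. Since $(\bar s_0,\dots,\bar s_n)$ is admissible at stage $n$, we have $s_l^n\leqslant\bar s_l$ for large $n$. Each of the finitely many smaller values is eventually excluded by (3.2), which proves the claim.

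For fixed $l$ and large $n$, the set $U(s^n)$ is nonempty and contained in $\mathbb B(\mathsf x_n;2^{-n})\cap\mathbb B(\mathsf c_{\bar s_l};2^{-l})$. Hence $\|\mathsf x_n-\overline{\mathsf x}\|\leqslant2^{-n}+2^{1-l}$. Thus $\mathsf x_n\to\overline{\mathsf x}$, and Proposition 2.2(ii) completes the proof. ∎

Algorithm 3.1 solves nonconvex feasibility problems between activations and is not meant for implementation. It shows that the hypothesis of the next theorem cannot be weakened.

### 3.2. Noncompact shared couplings

**Theorem 3.3.** *Suppose that $\Lambda$ is not compact. For every algorithm, there is a test instance with $\mathscr P\neq\varnothing$ on which the outputs converge weakly to a point in $\mathscr P$ with probability zero. Its operator $B$ is a constant plus the normal cone operator of a closed convex set with nonempty interior.*

*Proof.* Choose $k$ and the labels in Definition 2.3 so that $L_{k1}$ is not compact. Since $W_0$ has finite codimension, Lemma A.1 provides a closed infinite-dimensional subspace $W\subset W_0\cap\operatorname{ran}L_{k1}$. We use the trees $\tau$, vectors $a_s\in W$, functions $g_\tau$, and sets $E_\tau$ defined in (A.1)–(A.2). Set
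$$
C_\tau=\big\{u\in\mathcal G_k\;\big|\;\|\operatorname{proj}_Wu\|\leqslant1,\ \ \langle u\mid e\rangle\geqslant0,\ \ (\forall s\in\tau)\ \langle u\mid e+a_s\rangle\leqslant1\big\}.\tag{3.3}
$$
The last condition says that $\langle u\mid e\rangle\leqslant g_\tau(\operatorname{proj}_Wu)$. The set $C_\tau$ is closed and convex, it contains $0$, and $e/2$ is an interior point. It is invariant under translations by $(\mathbb Re\oplus W)^\perp$, so its normal vectors lie in $\mathbb Re\oplus W$. Let $\mathscr P_\tau$ be the solution set of the test instance of $B=e/2+N_{C_\tau}$. We show that
$$
\operatorname{proj}_W(L_k(\mathscr P_\tau))=E_\tau.\tag{3.4}
$$

Let $x\in\mathscr P_\tau$, set $u=L_kx\in C_\tau$, and take $b_1,b_2$ as in Lemma 2.4. By (2.2), $b_1\in W\subset\operatorname{ran}L_{k1}$. Since $b_1\in\ker L_{k1}^*$, we get $b_1=0$. Thus $-e\in N_{C_\tau}u$, and $0\in C_\tau$ forces $\langle u\mid e\rangle=0$. Now set $\eta=g_\tau(\operatorname{proj}_Wu)\geqslant0$. Then $u+\eta e\in C_\tau$, and hence
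$$
0\geqslant\langle\eta e\mid b_2-e/2\rangle=\eta/2 .
$$
So $\operatorname{proj}_Wu\in E_\tau$.

Conversely, let $u\in E_\tau$. Then $u\in C_\tau$ and $-e\in N_{C_\tau}u$. By Lemma A.2(i), $u$ is a unit vector and a limit of vectors $a_s$ with $s\in\tau$. Hence $\langle u'\mid e+u\rangle\leqslant1=\langle u\mid e+u\rangle$ for every $u'\in C_\tau$, that is, $e+u\in N_{C_\tau}u$. Therefore $b_1=0$ and $b_2=e+u/2$ belong to $Bu$. Choose $x_1$ with $L_{k1}x_1=u$ and set the other components of $x$ to zero. Then $x\in\mathscr P_\tau$, which proves (3.4).

Next, $J_{\gamma B}u=\operatorname{proj}_{C_\tau}(u-\gamma e/2)$ is a Borel function of $(\tau,\gamma,u)$ by Lemma A.3. By induction, every output of the algorithm is a Borel function of $(\tau,\omega)$. A sequence in $\mathcal H$ converges weakly exactly when it is bounded and its coordinates in an orthonormal basis converge. Hence the map $\overline x(\tau,\omega)$, defined as the weak limit of the outputs when it exists and as $0$ otherwise, is Borel.

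Apply Lemma A.2(ii) to $\operatorname{proj}_W\circ L_k\circ\overline x$. In view of (3.4), we obtain a tree $\tau$ such that $\mathscr P_\tau\neq\varnothing$ and $\overline x(\tau,\omega)\notin\mathscr P_\tau$ for almost every $\omega$. ∎

**Remark 3.4.** Suppose that $\Lambda$ is not compact.

(i) The proof uses only that $\overline x$ is Borel. It therefore also rules out procedures that take several successive limits, such as infinite inner loops followed by a vanishing regularization.

(ii) Enlarging the space cannot produce an equivalent monotone problem. Precisely, there is no family $(M_\tau)$ of maximally monotone operators on a separable Hilbert space such that $(\tau,x)\mapsto J_{M_\tau}x$ is Borel and $\operatorname{zer}M_\tau\neq\varnothing\Leftrightarrow\mathscr P_\tau\neq\varnothing$. Indeed, $\operatorname{zer}M_\tau\neq\varnothing$ if and only if $(J_{M_\tau}^n0)_{n\in\mathbb N}$ is bounded [17, Theorem 1], which is a Borel condition on $\tau$. By (3.4) and Lemma A.2(i), the condition $\mathscr P_\tau\neq\varnothing$ says that $\tau$ has a branch, and it is not Borel.

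(iii) Test instances have no single-valued terms and only trivial parallel sums. Theorem 3.3 thus applies already to the models of [1, 9].

## 4. Complexity

**Definition 4.1.** A point $\mathsf x\in\mathsf X$ is an *$\varepsilon$-solution* if $\mathsf F\mathsf x$ contains a vector of norm at most $\varepsilon$. Fix a frame and $\chi\geqslant0$. For $\rho>0$, consider the instances in which $R$ and all single-valued terms are $\chi$-Lipschitzian and $\operatorname{zer}\mathsf F$ meets $\mathbb B(0;\rho)$. Let $N(\rho,\varepsilon)$ be the least $n$ such that, for some algorithm with outputs in $\mathsf X$, the $n$th output is an $\varepsilon$-solution with probability at least $1/2$ on each of these instances. If there is no such $n$, set $N(\rho,\varepsilon)=+\infty$. Write $N(\varepsilon)=N(1,\varepsilon)$.

An $\varepsilon$-solution consists of a primal point and of auxiliary variables that certify its accuracy. Replacing each operator $A$ of an instance by $\rho^{-1}A(\rho\,\cdot)$ shows that $N(\rho,\rho\varepsilon)=N(\varepsilon)$. Below, $C\geqslant1$ denotes a constant that depends only on the frame and $\chi$ and may change from line to line.

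### 4.1. An upper bound

We cover the unit ball by cells on which $\mathsf F$ is almost monotone, and run Tseng's forward-backward-forward method [18] in each cell. Subdividing only in the directions of nonconvexity is an idea from global optimization [19].

**Proposition 4.2.** *Suppose that $\Lambda$ is compact. Then $N(\varepsilon)\leqslant C\varepsilon^{-2}V(\Gamma,\varepsilon/C)$ for every $\varepsilon\in\,]0,1]$, and a deterministic algorithm achieves this bound.*

*Proof.* Let $\kappa\geqslant\max\{1,\|\Gamma\|\}$ be a Lipschitz constant of $\mathsf Q$ valid for all instances under consideration, and set
$$
\gamma=1/(8\kappa),\qquad\delta=\varepsilon/\sqrt{2000\kappa},\qquad n_0=\lceil2000\kappa^2/\varepsilon^2\rceil .
$$
Take a singular value decomposition $\Gamma x=\sum_l\sigma_l\langle x\mid f_l\rangle g_l$. The vectors $\mathsf b_l=(f_l,0,0,g_l)/\sqrt2$ are orthonormal. Define a seminorm by $[\mathsf x]^2=\sum_l\sigma_l\langle\mathsf x\mid\mathsf b_l\rangle^2$. For $\mathsf x=(x,y,z,v)$,
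$$
\langle\mathsf x\mid\mathsf T\mathsf x\rangle=\sum_l\sigma_l\langle x\mid f_l\rangle\langle v\mid g_l\rangle\leqslant[\mathsf x]^2\leqslant\kappa\|\mathsf x\|^2.\tag{4.1}
$$

Let $d$ be the number of indices with $\sigma_l>\delta^2$, and set $\Pi\mathsf x=(\sqrt{\sigma_l}\langle\mathsf x\mid\mathsf b_l\rangle)_{l\leqslant d}$. The ellipsoid $\Pi(\mathbb B_{\mathsf X})\subset\mathbb R^d$ contains $\mathbb B(0;\delta)$. Take a maximal $\delta$-separated subset of it. The open balls of radius $\delta/2$ around its points are disjoint and lie in $\frac32\Pi(\mathbb B_{\mathsf X})$. Comparing volumes, there are at most $\prod_{l\leqslant d}(3\sqrt{\sigma_l}/\delta)\leqslant V(\Gamma,\delta/3)$ points. Each such point $c$ defines a closed convex cell
$$
\mathsf C=\{\mathsf x\in\mathbb B_{\mathsf X}\mid\|\Pi\mathsf x-c\|\leqslant\delta\}.
$$
These cells cover $\mathbb B_{\mathsf X}$. Two points of the same cell satisfy $[\mathsf x-\mathsf x']^2\leqslant4\delta^2+\delta^2\|\mathsf x-\mathsf x'\|^2\leqslant8\delta^2$.

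In each cell $\mathsf C$, fix $\mathsf x_0\in\mathsf C$ and compute, for $0\leqslant n<n_0$,
$$
\begin{array}{l}
\mathsf p_n=J_{\gamma\mathsf M}(\mathsf x_n-\gamma\mathsf Q\mathsf x_n),\\
\mathsf t_n=\gamma^{-1}(\mathsf x_n-\mathsf p_n)+\mathsf Q\mathsf p_n-\mathsf Q\mathsf x_n,\\
\mathsf x_{n+1}=\operatorname{proj}_{\mathsf C}(\mathsf x_n-\gamma\mathsf t_n).
\end{array}
$$
Then $\mathsf t_n\in\mathsf F\mathsf p_n$ and $\|\mathsf t_n\|\leqslant9\kappa\|\mathsf x_n-\mathsf p_n\|$. Over all cells and steps, output the first $\mathsf p_n$ for which $\|\mathsf t_n\|$ is smallest. By Proposition 2.2(iii), the number of activations is as claimed.

Some cell contains a zero $\overline{\mathsf x}$ of $\mathsf F$. In that cell, Proposition 2.2(i) and (4.1) give
$$
\langle\mathsf p_n-\overline{\mathsf x}\mid\mathsf t_n\rangle\geqslant-[\mathsf p_n-\overline{\mathsf x}]^2\geqslant-2\kappa\|\mathsf x_n-\mathsf p_n\|^2-16\delta^2 .
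$$
Consequently,
$$
\begin{aligned}
\|\mathsf x_{n+1}-\overline{\mathsf x}\|^2&\leqslant\|\mathsf x_n-\gamma\mathsf t_n-\overline{\mathsf x}\|^2\\
&=\|\mathsf x_n-\overline{\mathsf x}\|^2-2\gamma\langle\mathsf p_n-\overline{\mathsf x}\mid\mathsf t_n\rangle-\|\mathsf x_n-\mathsf p_n\|^2+\gamma^2\|\mathsf Q\mathsf x_n-\mathsf Q\mathsf p_n\|^2\\
&\leqslant\|\mathsf x_n-\overline{\mathsf x}\|^2-\tfrac13\|\mathsf x_n-\mathsf p_n\|^2+4\delta^2/\kappa .
\end{aligned}
$$
Summing and using $\|\mathsf x_0-\overline{\mathsf x}\|\leqslant2$, we obtain $\min_{n<n_0}\|\mathsf t_n\|^2\leqslant972(\kappa^2/n_0+\kappa\delta^2)\leqslant\varepsilon^2$. ∎

### 4.2. A lower bound

Adopt the setting of Definition 2.3. Let $W\neq\{0\}$ be a finite-dimensional subspace of $W_0$, and let $\Theta\colon W\to W$ be self-adjoint and positive definite. Set $|p|=\langle p\mid\Theta p\rangle^{1/2}$ and
$$
q\colon\mathcal G_k\to\mathbb R\colon u\mapsto\max_{p\in\mathbb B_W}\big(\langle u\mid e+p\rangle-|p|^2/2\big).\tag{4.2}
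$$
The function $q$ is $\sqrt2$-Lipschitzian. Let $p(u)$ denote the unique maximizer in (4.2). The next operator jumps across the hypersurface $\{q=0\}$. The curvature of this hypersurface allows the height of the jump to be a Lipschitzian function with no convexity property.

**Lemma 4.3.** *Let $\varphi\colon\mathbb B_W\to[1/2,1]$ be $1$-Lipschitzian relative to $|\cdot|$. Define*
$$
B_\varphi u=\beta(u)\,(e+p(u)),\quad\text{where}\quad
\beta(u)=\begin{cases}\{0\},&\text{if }q(u)<0;\\ [0,\varphi(p(u))],&\text{if }q(u)=0;\\ \{\varphi(p(u))+q(u)\},&\text{if }q(u)>0.\end{cases}\tag{4.3}
$$
*Then $B_\varphi$ is maximally monotone.*

*Proof.* Take $u,u'\in\mathcal G_k$ and write $p=p(u)$, $p'=p(u')$, and $\Delta=q(u)-q(u')$. The function maximized in (4.2) is $1$-strongly concave relative to $|\cdot|$. Hence
$$
q(u)\geqslant\langle u\mid e+p'\rangle-\tfrac12|p'|^2+\tfrac12|p-p'|^2=q(u')+\langle u-u'\mid e+p'\rangle+\tfrac12|p-p'|^2 .
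$$
Together with the symmetric inequality, this gives, for all $\lambda,\lambda'\geqslant0$,
$$
\langle u-u'\mid\lambda(e+p)-\lambda'(e+p')\rangle\geqslant(\lambda-\lambda')\Delta+\tfrac12(\lambda+\lambda')|p-p'|^2.\tag{4.4}
$$
The case $\lambda=\lambda'=1$ shows that $p(\cdot)$ is continuous.

Now let $\lambda\in\beta(u)$ and $\lambda'\in\beta(u')$. By symmetry, the only case in which the right-hand side of (4.4) could be negative is $\Delta>0$ and $\lambda<\lambda'$. Then $\lambda'>0$, so $q(u)>q(u')\geqslant0$. It follows that $\lambda=\varphi(p)+q(u)\geqslant1/2$ and $\lambda'\leqslant\varphi(p')+q(u')$. The right-hand side of (4.4) is thus at least
$$
\Delta^2-|p-p'|\Delta+\tfrac12|p-p'|^2\geqslant0 .
$$
So $B_\varphi$ is monotone.

For maximality, note that $\beta$ has nonempty values and a closed graph, and is bounded on bounded sets. Suppose that $(u,b)$ is monotonically related to $\operatorname{gra}B_\varphi$, and let $w\in\mathcal G_k$. For $t>0$ and $b_t\in B_\varphi(u+tw)$, we have $\langle w\mid b\rangle\leqslant\langle w\mid b_t\rangle$. Along some sequence $t\downarrow0$, the vectors $b_t$ converge to a point in $B_\varphi u$. Hence $\langle w\mid b\rangle\leqslant\max\langle w\mid B_\varphi u\rangle$ for every $w$. As $B_\varphi u$ is a closed segment, $b\in B_\varphi u$. ∎

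We now hide a single peak of $\varphi$, as in the classical lower bound for Lipschitzian global optimization [16].

**Proposition 4.4.** *Suppose that $\Theta(\mathbb B_W)\subset\operatorname{proj}_W(L_{k1}(\mathbb B_{\mathcal H_1}))$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Theta$. There is a constant $C$, independent of $W$ and $\Theta$, such that*
$$
(\forall\varepsilon\in\,]0,1/C])\quad1+N(\varepsilon)\geqslant\frac12\prod_{j=1}^d\frac{\sqrt{\mu_j}}{C\varepsilon}.
$$

*Proof.* We work with the test instances of the operators $B_\varphi$.

*Step 1: A peak yields a bounded zero.* Suppose that $\varphi(a)=1$. Choose $x_1\in\mathbb B_{\mathcal H_1}$ with $\operatorname{proj}_W(L_{k1}x_1)=\Theta a$. Set
$$
t=-\langle L_{k1}x_1\mid e\rangle-|a|^2/2,\qquad x_2=th_2,\qquad x_i=0\ \ (i\neq1,2),\qquad u=L_kx .
$$
Then $\operatorname{proj}_Wu=\Theta a$, so $p(u)=a$ and $q(u)=0$. Hence $0$ and $e+a$ belong to $B_\varphi u$. Set $y_j=L_{k(j)}x$ for all $j$, $z=0$, $v_{(k,2)}=(e+a)/m$, and $v_j=0$ for $j\neq(k,2)$. By (2.1) and (2.2), $(x,y,z,v)\in\operatorname{zer}\mathsf F$. Since $\|\Theta\|\leqslant\|L_{k1}\|$, the norm of this zero is bounded by a constant $\rho\geqslant1$ independent of $W$, $\Theta$, $\varphi$, and $a$.

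*Step 2: An approximate solution locates a large value of $\varphi$.* Set
$$
c=\max_{i\in\{1,2\}}\Big(\|h_i\|+m\sum_{l\in K}\|L_{li}h_i\|\Big),\qquad C=2(c+3)\rho .
$$
Let $\varepsilon\leqslant1/C$, $\eta=\rho\varepsilon$, and $\delta=(c+3)\eta=C\varepsilon/2\leqslant1/2$. Let $(x,y,z,v)$ be an $\eta$-solution and write $u_i=y_{(k,i)}$ for $i\in\{1,2\}$.

The third line of (2.1) forces $z=0$, and the fourth then gives $\|u_1-u_2\|\leqslant2\eta$. By the second line, $\|v_l^{[i]}\|\leqslant m\eta$ for $l\neq k$, and there exist $\lambda_i\in\beta(u_i)$ such that $\|v_k^{[i]}-\lambda_i(e+p(u_i))\|\leqslant m\eta$. Taking the scalar product of row $i$ of the first line with $h_i$ and using (2.2), we get
$$
\lambda_1\leqslant c\eta\quad\text{and}\quad\lambda_2\geqslant1-c\eta .
$$
Since $\lambda_1<1/2$, (4.3) implies that $q(u_1)\leqslant0$. Hence $q(u_2)\leqslant2\sqrt2\,\eta<3\eta$, and so $\lambda_2<\varphi(p(u_2))+3\eta$. Therefore
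$$
\varphi\big(p(y_{(k,2)})\big)>1-\delta.\tag{4.5}
$$

*Step 3: Counting.* Let $\mathcal A$ be a maximal $2\delta$-separated subset of $\mathbb B_W$ for the norm $|\cdot|$. The $|\cdot|$-balls of radius $2\delta$ around its points cover $\mathbb B_W$. Comparing volumes gives $\operatorname{card}\mathcal A\geqslant\prod_j\big(\sqrt{\mu_j}/(2\delta)\big)$. The sets $O_a=\{p\in\mathbb B_W\mid|p-a|<\delta\}$, for $a\in\mathcal A$, are disjoint. Let $\psi$ be the constant function $1-\delta$, and set $\varphi_a(p)=\max\{1-\delta,1-|p-a|\}$.

By Step 1, the test instance of each $B_{\varphi_a}$ belongs to the class that defines $N(\rho,\eta)=N(\varepsilon)$. Take an algorithm that succeeds on this class after $n$ activations. Fix $\omega$ and run it on the test instance of $B_\psi$. Call $a\in\mathcal A$ *visited* if $O_a$ contains $p(u)$, where $u$ is either a computed value of a resolvent of $B_\psi$ or the component $y_{(k,2)}$ of the $n$th output. At most $n+1$ points are visited.

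If $p(u)\notin O_a$, then $B_{\varphi_a}u=B_\psi u$, so $u=J_{\gamma B_\psi}w$ implies $u=J_{\gamma B_{\varphi_a}}w$. For an unvisited $a$, the run on $B_{\varphi_a}$ is therefore identical to the run on $B_\psi$, and its output violates (4.5). Thus, for every $\omega$, the algorithm succeeds for at most $n+1$ points $a$. Integrating over $\omega$ gives $(\operatorname{card}\mathcal A)/2\leqslant n+1$. ∎

**Theorem 4.5.** *Suppose that $\Lambda\neq0$. There exists $C$ such that the following hold for every $\varepsilon\in\,]0,1/C]$:*

(i) *If $\Lambda$ is not compact, then $N(\varepsilon)=+\infty$.*

(ii) *If $\Lambda$ is compact, then*
$$
C^{-1}\varepsilon^3\max_{k\in S,\,i\in I}V(L_{ki},C\varepsilon)\leqslant1+N(\varepsilon)\leqslant C\varepsilon^{-2}V(\Gamma,\varepsilon/C).
$$

(iii) *If $\Lambda$ is compact, then (1.4) holds.*

*Proof.* (i): Choose $k$ and the labels so that $L_{k1}$ is not compact. By Lemma A.1, there exists $\mu>0$ such that Proposition 4.4 applies with $\Theta=\mu\,\mathrm{Id}$ on subspaces $W$ of arbitrarily large dimension. The claim follows once $C\varepsilon<\sqrt\mu$.

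(ii): The upper bound is Proposition 4.2. For the lower bound, take $k\in S$ and $i\in I$. If $L_{ki}=0$, there is nothing to prove. Otherwise, label $i$ as $1$ and set $L=\operatorname{proj}_{W_0}\circ L_{k1}$. Let $W$ be spanned by the left singular vectors of $L$ with $\sqrt{\sigma_j(L)}>C\varepsilon$, and let $\Theta$ multiply each of them by $\sigma_j(L)$. Proposition 4.4 yields $1+N(\varepsilon)\geqslant V(L,C\varepsilon)/2$, and this is trivial if $W=\{0\}$. Since $L_{k1}-L$ has rank at most $3$, we have $\sigma_j(L)\geqslant\sigma_{j+3}(L_{k1})$. Hence
$$
V(L,C\varepsilon)\geqslant\varepsilon^3\max\{1,\|L_{k1}\|\}^{-3/2}\,V(L_{k1},C\varepsilon).
$$

(iii): The operator $\Lambda$ is the sum of its $\nu$ blocks. By Lemma A.4, $V(\Lambda,\sqrt\nu\,\delta)\leqslant\max_{k\in S,\,i\in I}V(L_{ki},\delta)^\nu$. Likewise, $\Gamma$ is the sum of $\nu$ operators $\Gamma_{ki}$, where $\Gamma_{ki}$ collects the terms involving $L_{ki}$. We have $\|\Gamma_{ki}x\|\leqslant m\|L_{ki}x_i\|$, and so $\sigma_j(\Gamma_{ki})\leqslant m\sigma_j(\Lambda)$. Lemma A.4 gives $V(\Gamma,\delta)\leqslant V(\Lambda,\delta/\sqrt{m\nu})^\nu$. Now apply (ii). ∎

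## 5. Applications

### 5.1. Application to growth rates

**Corollary 5.1.** *For every frame, the following hold as $\varepsilon\downarrow0$:*

(i) *$N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\Lambda$ has finite rank.*

(ii) *If $\Lambda$ is compact and $\sigma_j(\Lambda)\asymp j^{-\alpha}$ for some $\alpha>0$, then $\log N(\varepsilon)\asymp\varepsilon^{-2/\alpha}$.*

*Proof.* (i): The case $\Lambda=0$ follows from Proposition 4.2 and the noncompact case from Theorem 4.5(i). If $\Lambda$ has rank $d$, then $V(\Lambda,\delta)\asymp\delta^{-d}$. If it is compact with infinite rank, then $V(\Lambda,\delta)$ grows faster than every power of $1/\delta$. Apply (1.4).

(ii): By (A.3), $\log V(\Lambda,\delta)\asymp\delta^{-2/\alpha}$. Apply (1.4). ∎

**Example 5.2.** Consider the frame, with $K_0=\varnothing$ and $L\neq0$, of the system
$$
\begin{cases}0\in A_1x_1+L^*\big(B(Lx_1+Lx_2)\big)\\0\in A_2x_2+L^*\big(B(Lx_1+Lx_2)\big).\end{cases}
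$$
An algorithm that converges on all solvable instances exists exactly when $L$ is compact. For $L=\mathrm{Id}$, this means that the space is finite-dimensional. When $L$ is compact, $\sigma_j(\Gamma)=2\sigma_j(L)$, so Theorem 4.5(ii) gives
$$
C^{-1}\varepsilon^3V(L,C\varepsilon)\leqslant1+N(\varepsilon)\leqslant C\varepsilon^{-2}V(L,\varepsilon/C).
$$
If $L$ has rank $d$, then $1+N(\varepsilon)$ lies between multiples of $\varepsilon^{-(d-3)}$ and $\varepsilon^{-(d+2)}$. We do not determine the exact exponent. If $\sigma_j(L)=\exp(-j)$, then $\log N(\varepsilon)\sim\log^2(1/\varepsilon)$.

### 5.2. Application to games with a shared constraint

Let $W=\ell^2$, and let $D\subset W\oplus\mathbb R\oplus\mathbb R$ be a closed convex set with nonempty interior, accessed through its projector. Player 1 chooses $(w,\xi_1)$ to maximize $\xi_1$, and player 2 chooses $\xi_2$ to maximize $\xi_2$. Both are bound by the constraint $(w,\xi_1,\xi_2)\in D$. An *equilibrium* is a point of $D$ at which neither player can improve alone. When $D$ is bounded, the maximizers of $\xi_1+\xi_2$ over $D$ are equilibria, and the methods of [6] find one.

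**Corollary 5.3.** *For every algorithm, the following hold:*

(i) *There is a set $D$ for which an equilibrium exists, but the outputs converge weakly to one with probability zero.*

(ii) *There is a bounded set $D$ for which an equilibrium of minimal norm exists, but the outputs converge weakly to such a point with probability zero.*

*Proof.* (i): For a tree $\tau$, set
$$
D_\tau=\{(w,\xi_1,\xi_2)\mid\|w\|\leqslant1,\ \ \xi_1\leqslant\xi_2\leqslant\xi_1+g_\tau(w)\}.
$$
Player 1 cannot improve exactly when $\xi_1=\xi_2$, and player 2 cannot improve exactly when $\xi_2=\xi_1+g_\tau(w)$. The equilibria are thus the points $(w,\xi,\xi)$ with $w\in E_\tau$. As in the proof of Theorem 3.3, Lemma A.3 shows that the $W$-component of the weak limit is Borel in $(\tau,\omega)$. Apply Lemma A.2(ii).

(ii): Add the constraints $\xi_1\geqslant0$ and $\xi_2\leqslant1$. The resulting set is bounded and has $(0,1/4,1/2)$ as an interior point. Its equilibria are the points $(w,1,1)$ with $\|w\|\leqslant1$, and the points $(w,\xi,\xi)$ with $w\in E_\tau$ and $0\leqslant\xi\leqslant1$. If $E_\tau\neq\varnothing$, those of minimal norm are the points $(w,0,0)$ with $w\in E_\tau$. Conclude as in (i). ∎

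Item (ii) concerns problems that have Kuhn–Tucker points. The strongly convergent method of [6] finds a nearest zero of the saddle operator, but no algorithm can always find a nearest equilibrium.

## A. Appendix

**Lemma A.1.** *Let $L$ be a noncompact bounded linear operator between Hilbert spaces. There exist a closed infinite-dimensional subspace $W$ and $\mu>0$ such that every $w\in W$ equals $Lx$ for some $x$ with $\|x\|\leqslant\|w\|/\mu$.*

*Proof.* Since $LL^*$ is not compact, its spectral subspace $W$ for $[\mu^2,+\infty[$ is infinite-dimensional for some $\mu>0$. Take $x=L^*(LL^*|_W)^{-1}w$. ∎

Let $\mathbb N^{<\mathbb N}$ be the set of finite sequences in $\mathbb N$, and let $s|l$ be the initial segment of $s$ of length $l$. A *tree* is a nonempty subset of $\mathbb N^{<\mathbb N}$ that is closed under taking initial segments. Trees form a closed subset $\mathcal T$ of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. A *branch* of $\tau\in\mathcal T$ is an infinite sequence whose initial segments all lie in $\tau$. We use the classical fact that *the set of trees that have a branch is complete analytic, and hence not Borel* [12, Theorem 27.1]. Reduction from this set is the standard way to prove that a property is not Borel.

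Let $W$ be a separable infinite-dimensional real Hilbert space, and let $(e_s)_{s\in\mathbb N^{<\mathbb N}}$ be an orthonormal family in $W$. For a sequence $s$ of length $n\in\mathbb N\cup\{+\infty\}$, set
$$
a_s=\sqrt3\sum_{l=1}^n2^{-l}e_{s|l},\quad\text{so that}\quad\|a_s\|^2=1-4^{-n}.\tag{A.1}
$$
For $\tau\in\mathcal T$, set
$$
g_\tau(w)=1-\sup_{s\in\tau}\langle w\mid a_s\rangle\quad\text{and}\quad E_\tau=\{w\in\mathbb B_W\mid g_\tau(w)=0\}.\tag{A.2}
$$
The function $g_\tau$ is concave and $1$-Lipschitzian, and $g_\tau(w)\geqslant1-\|w\|$.

**Lemma A.2.** *The following hold:*

(i) *$E_\tau=\{a_b\mid b\text{ is a branch of }\tau\}$.*

(ii) *Let $f\colon\mathcal T\times[0,1]\to W$ be Borel. There exists $\tau\in\mathcal T$ such that $E_\tau\neq\varnothing$ and $f(\tau,\omega)\notin E_\tau$ for almost every $\omega$.*

*Proof.* (i): If $b$ is a branch, then $\langle a_b\mid a_{b|n}\rangle\to1$, so $a_b\in E_\tau$. Conversely, let $w\in E_\tau$ and take $s_n\in\tau$ with $\langle w\mid a_{s_n}\rangle\to1$. Then $a_{s_n}\to w$, and the lengths of the $s_n$ tend to $+\infty$. If $s$ and $s'$ have length at least $l$ and $s|l\neq s'|l$, then $\|a_s-a_{s'}\|\geqslant2^{-l}$. Hence each sequence $(s_n|l)_n$ is eventually constant. These eventual values define a branch $b$, and $w=\lim a_{s_n}=a_b$.

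(ii): The function $(\tau,w)\mapsto g_\tau(w)$ is Borel, so $\{(\tau,\omega)\mid f(\tau,\omega)\in E_\tau\}$ is Borel. By Fubini's theorem, the trees whose section has positive measure form a Borel set. By (i), it is contained in the set of trees that have a branch. The latter is not Borel, so the inclusion is strict. ∎

**Lemma A.3.** *Let $C$ and $(H_s)_{s\in\mathbb N^{<\mathbb N}}$ be closed convex subsets of a separable real Hilbert space, all containing $0$. Set $C_\tau=C\cap\bigcap_{s\in\tau}H_s$. Then $(\tau,u)\mapsto\operatorname{proj}_{C_\tau}u$ is Borel.*

*Proof.* Enumerate $\mathbb N^{<\mathbb N}$, and define $C_{\tau,n}$ by imposing only those $s\in\tau$ that are among the first $n$ sequences. Then $(\tau,u)\mapsto\operatorname{proj}_{C_{\tau,n}}u$ is continuous. The projections onto a decreasing sequence of closed convex sets with nonempty intersection converge pointwise to the projection onto the intersection [2, Chapter 29]. A pointwise limit of continuous maps is Borel. ∎

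**Lemma A.4.** *Let $T_1,\dots,T_\nu$ be compact linear operators between two Hilbert spaces, and let $\delta>0$. Then $V(\sum_lT_l,\delta)\leqslant\prod_lV(T_l,\delta/\sqrt\nu)$.*

*Proof.* Let $n(T,t)$ be the number of singular values of $T$ that exceed $t$. By (1.5),
$$
\log V(T,\delta)=\frac12\int_{\delta^2}^{+\infty}n(T,t)\,\frac{dt}t.\tag{A.3}
$$
Each $T_l$ is within $t/\nu$ in norm of an operator of rank $n(T_l,t/\nu)$. This gives Ky Fan's inequality $n(\sum_lT_l,t)\leqslant\sum_ln(T_l,t/\nu)$. Insert it into (A.3). ∎

## References

[1] A. Alotaibi, P. L. Combettes, and N. Shahzad, Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set, *SIAM J. Optim.*, vol. 24, pp. 2076–2095, 2014.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248.

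[4] V. Brattka, M. de Brecht, and A. Pauly, Closed choice and a uniform low basis theorem, *Ann. Pure Appl. Logic*, vol. 163, pp. 986–1008, 2012.

[5] L. M. Briceño-Arias and P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, vol. 21, pp. 1230–1250, 2011.

[6] M. N. Bùi and P. L. Combettes, Multivariate monotone inclusions in saddle form, *Math. Oper. Res.*, vol. 47, pp. 1082–1109, 2022; arXiv:2002.06135.

[7] P. L. Combettes, Systems of structured monotone inclusions: Duality, algorithms, and applications, *SIAM J. Optim.*, vol. 23, pp. 2420–2447, 2013.

[8] P. L. Combettes, The geometry of monotone operator splitting methods, *Acta Numer.*, vol. 33, pp. 487–632, 2024.

[9] P. L. Combettes and J. Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, *Math. Program.*, vol. B168, pp. 645–672, 2018.

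[10] P. L. Combettes and J. I. Madariaga, Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions, arXiv:2512.03023.

[11] F. Facchinei, A. Fischer, and V. Piccialli, On generalized Nash games and variational inequalities, *Oper. Res. Lett.*, vol. 35, pp. 159–164, 2007.

[12] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[13] A. A. Kulkarni and U. V. Shanbhag, On the variational equilibrium as a refinement of the generalized Nash equilibrium, *Automatica*, vol. 48, pp. 45–55, 2012.

[14] J. I. Madariaga, Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions, arXiv:2612.12008.

[15] K. Nabetani, P. Tseng, and M. Fukushima, Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints, *Comput. Optim. Appl.*, vol. 48, pp. 423–452, 2011.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

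[17] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

[18] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, vol. 38, pp. 431–446, 2000.

[19] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.*, vol. 57, pp. 279–311, 1992.
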